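\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\centerline{\Large{\bf The Rank Condition with Many Weak Instruments}}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\smallskip

\noindent{\small We characterize weak identification in linear IV models with a fixed number of endogenous regressors, bounded coefficients, no controls, independent heteroscedastic errors with bounded variances, and a first stage that lies in an arbitrary known set. If the first stage of each observation is small, the coefficients can be estimated consistently if and only if underidentification can be rejected consistently, where both properties must survive a small linear perturbation of the first stage. The same holds for one coefficient when the others are not identified. Up to such a perturbation, the minimax mean squared error of the coefficient vector is of order $1/\log(1/\alpha)$, where $\alpha$ is the smallest size at which a rank test for categorical regressors has power one half. Whenever a consistent estimator exists in this sense, so do a consistent jackknife estimator and a shrinking identification-robust confidence set. Smallness cannot be dropped: in an example with three regressors, Bell's inequality gives a consistent rank test although no consistent estimator exists.
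\smallskip

\noindent\texttt{Key words:} instrumental variables, weak identification, rank tests, jackknife.
\smallskip

\noindent\texttt{JEL classification codes:} C12, C13, C36, C55.}

\section{Introduction}

Research designs that produce many instruments often involve more than one treatment. A judge may dismiss a case, convict without a prison sentence, or incarcerate. The researcher also tends to know something about the first stage. Only a few judges may differ from the rest, or the effect of quarter of birth in Angrist and Krueger (1991) may be the product of a state effect and a cohort effect. The textbook answer to whether such a model is identified is the rank condition. It is of little help when the first stage cannot be estimated consistently.

Mikusheva and Sun (2022) settle the case of one regressor and an unrestricted linear first stage with $K$ instruments. A consistent test exists exactly when the concentration parameter dominates $\sqrt K$, and then a jackknife statistic delivers one. Their pre-test, which is a statistic for the hypothesis of a zero first stage, diverges under the same condition. This paper asks whether these findings reflect general laws. For an arbitrary set of first stages and several regressors, when is identification weak? Is the jackknife always an adequate tool? And does an overwhelming rejection of reduced rank prove that the coefficients can be learned?

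We work with a fixed number of regressors, bounded coefficients, no controls, and independent errors restricted only by bounds on their variances. Our main result is a rank condition for designs in which the instruments have a small effect on each observation. The coefficients can be estimated consistently if and only if some test consistently rejects that the first stage has reduced rank. Both properties are required to hold on an arbitrarily small linear perturbation of the set of first stages. No other condition is placed on that set, on the number of instruments, or on the eigenvalues of the concentration matrix. There is an analogous condition for a single coefficient, which allows the others to be unidentified. For the whole vector we also give finite-sample upper and lower bounds on the minimax risk. They match up to constants and the same perturbation.

The condition cannot be checked one regressor at a time. In an example with interacted instruments, where $p$ regressors share a factor, we find the exact threshold: the concentration parameter divided by $\sqrt K$ must exceed $1/\sqrt p$. Additional endogenous regressors make identification easier there.

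Our second result is that the jackknife is always adequate. Every estimator can be replaced by one that is linear in the outcome and uses leave-one-out weights. The cost is a constant factor in worst-case risk and an arbitrarily small fraction of the first stage. This does not require the first stage to be small.

Finally, the rank condition is false for large first stages. With two binary treatments and their interaction, we construct a design in which a valid rank test has exponentially small errors, and yet a whole interval of coefficients cannot be told apart. The test is Bell's inequality. Independence across observations implies inequality restrictions as well as the moment equalities that the jackknife uses, and in this design only an inequality is violated.

{\bf Relation to the Literature}. For an unrestricted linear first stage, Chao and Swanson (2005) and Chao et al.\ (2012) allow several regressors and prove consistency of particular estimators when the smallest eigenvalue of the concentration matrix dominates $\sqrt K$. Mikusheva and Sun (2022) prove necessity for one regressor, and theirs is the closest earlier result. Belloni et al.\ (2012) and Hansen and Kozbur (2014) give sufficient conditions for lasso and ridge first stages. Navjeevan (2023) and Crudu et al.\ (2026) develop further jackknife tests, and Mikusheva and Sun (2024) survey the area. The jackknife IV estimator is due to Phillips and Hale (1977) and Angrist et al.\ (1999). We know of no necessary and sufficient condition for several regressors and a general set of first stages.

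Rank tests go back to Anderson (1951); see Cragg and Donald (1993) and Kleibergen and Paap (2006), and Sanderson and Windmeijer (2016) for a single coefficient. By the argument of Dufour (1997), an informative robust confidence set yields a test of underidentification. Our main work is the converse. Donoho and Liu (1991) relate estimation rates to tests between nearby values of a parameter, whereas our test does not involve the outcome at all.

We borrow several tools: multi-affine extensions (O'Donnell, 2014), the decomposition of Hoeffding (1948), the entropy argument of Impagliazzo et al.\ (2014), and sample splitting (Angrist and Krueger, 1995). The counterexample uses the inequality of Bell (1964) in the form of Clauser et al.\ (1969), with the distribution of Popescu and Rohrlich (1994). Pearl (1995) noted a link between Bell's inequality and instrument validity. Ours concerns relevance.

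Section \ref{sec:practice} discusses what the results mean for applied work. Section \ref{sec:weak} states the rank condition. Section \ref{sec:jack} treats the jackknife. Section \ref{sec:pre} turns a rank test into an estimator and shows when this is impossible. Section \ref{sec:example} works out the example, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Rank Tests: Empirical Practice}\label{sec:practice}

Applied papers with several endogenous regressors commonly report a rank statistic. Rejection at a conventional level is known to be insufficient, so Stock and Yogo (2005) derive larger cutoffs from the distribution of a chosen estimator. Mikusheva and Sun (2022) obtain their cutoff of 4.14 in the same way. Each new way of fitting the first stage then seems to need its own definition of weak identification.

Our results suggest a definition that refers to no estimator. Strength is measured by the logarithm of the smallest significance level at which reduced rank can be rejected. The rank test should use whatever is known about the first stage, and it should use all regressors jointly. In Section \ref{sec:example} the ratio of the concentration parameter to $\sqrt K$ stays bounded, and consistent estimation is possible all the same.

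This reading is justified when the instruments shift each individual's treatment only slightly. That is plausible in the leading application. For Angrist and Krueger (1991) with 1,530 instruments and 329,509 men, Mikusheva and Sun (2022) report a first stage $F$ of 1.27, which puts the share of variance explained near $0.1\%$. Section \ref{sec:bell} shows that the reading can fail when individual shifts are large.

The results describe what is possible. Our procedures are explicit, but their constants are large and they may be expensive to compute. We do not propose a numerical cutoff.

\section{Weak Identification with Several Regressors}\label{sec:weak}

Consider a scalar outcome $Y_i$ and a vector $X_i\in\R^p$ of endogenous regressors, with $p$ fixed:
\begin{equation}\label{eq:model}
\left\{\begin{array}{l} Y_i=X_i'\beta+e_i,\\ X_i=\Pi_i+v_i,\end{array}\right.\qquad i=1,\dots,N.
\end{equation}
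We condition on the instruments, so $\Pi_i=\E X_i$ is a constant. The $N\times p$ matrices $X$ and $\Pi$ have rows $X_i'$ and $\Pi_i'$. The instruments, and everything known about how they act, are summarized by a set $\cP=\cP_N$ that contains $\Pi$. For example, $\cP$ may consist of matrices $Z\pi$ with $\pi$ sparse and sufficiently large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\iota_k$ for the $k$th coordinate vector.

To bound the variance of the regressors, fix a simplex $\Delta\subset\R^p$ with the origin in its interior. Each $\mu\in\Delta$ is the mean of exactly one distribution $q_\mu$ on the vertices. Let $V(\mu)$ be its covariance matrix, and choose units so that $V(0)=I$. Call $\Pi$ \emph{feasible} if its rows lie in $\Delta$, and let $Q_\Pi=\prod_iq_{\Pi_i}$. Under $Q_\Pi$ the regressors are standardized dummies for a treatment with $p+1$ categories.

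\begin{ass}\label{ass:errors}
$\Pi$ is feasible and $|\beta|\le1$. The errors $(e_i,v_i)$ are independent across $i$ and have mean zero, with $Var(e_i)\le1$ and $Var(v_i)\preceq V(\Pi_i)$.
\end{ass}

\begin{ass}\label{ass:small}
$\sup_{\Pi\in\cP_N}\max_i|\Pi_i|\to0$ as $N\to\infty$.
\end{ass}

Assumption \ref{ass:errors} allows any form of heteroscedasticity and endogeneity. The bound on $Var(v_i)$ is automatic when $X_i$ takes values in $\Delta$. Unbounded regressors are also allowed: under Assumption \ref{ass:small}, $V(\Pi_i)\to I$, so the bound is an ordinary cap on variances. Assumption \ref{ass:small} permits concentration parameters of any order $o(N)$.

The parameter of interest is $\theta=L\beta$, where either $L=I$ or $L=\iota_1'$. For $M\ge1$ the hypothesis of \emph{underidentification} is
$$
H_M:\quad \Pi c=0\ \mbox{ for some }c\mbox{ with }|Lc|=1\mbox{ and }|c|\le M .
$$
If $\theta=\beta$, it says that $\mathrm{rank}(\Pi)<p$, whatever $M$ is. If $\theta=\beta_1$, it says that the first column of $\Pi$ is a combination of the others with bounded weights.

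Let $\cT$ be the space of $p\times p$ matrices whose first row is a multiple of $\iota_1'$. Define
$$
\cP^\eps=\{\Pi B\mbox{ feasible}:\ \Pi\in\cP,\ \|B-I\|\le\eps\},
$$
where for $\theta=\beta_1$ we also require $B\in\cT$, so that $\beta_1$ is not mixed with the other coefficients. A property holds \emph{near} $\cP$ if, for some $\eps>0$ not depending on $N$, it holds uniformly over all distributions that satisfy Assumption \ref{ass:errors} with $\Pi\in\cP^\eps$. Since $\eps$ is arbitrarily small, this convention preserves sharp constants, as Section \ref{sec:example} illustrates.

\begin{theorem}\label{thm:main}
Let $\theta=\beta$ or $\theta=\beta_1$, and let Assumptions \ref{ass:errors} and \ref{ass:small} hold. The following are equivalent.
\begin{itemize}
\item[(a)] Some estimator of $\theta$ is consistent near $\cP$.
\item[(b)] Some estimator $\sum_iG_iY_i$, in which $G_i$ depends only on $\{X_j:j\ne i\}$, is consistent near $\cP$.
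\item[(c)] Some confidence set for $\theta$ has coverage tending to one uniformly over all feasible $\Pi$, and diameter tending to zero in probability near $\cP$.
\item[(d)] There are tests of $H_M$, $M\ge1$, based on $X$ alone, whose sizes tend to zero and whose powers tend to one near $\cP$, with the same $\eps$ for every $M$.
\end{itemize}
Without Assumption \ref{ass:small}, (a), (b) and (c) are still equivalent and imply (d).
\end{theorem}

We call $\theta$ weakly identified when these statements fail. The main implication is from (d) to (a). The test in (d) may be any function of the regressors. It need not estimate the first stage, and it gives no indication of what the instruments should be.

The size of the test also determines the rate. Let $R(\cP)=\inf_{\widetilde\beta}\sup\E|\widetilde\beta-\beta|^2$, where the supremum is over distributions that satisfy Assumption \ref{ass:errors} with $\Pi\in\cP$. Let $e^{-\ell(\cP)}$ be the smallest size of a randomized test of $\mathrm{rank}(\Pi)<p$ in the model $X\sim Q_\Pi$ that has power at least $1/2$ on $\cP$. A coin toss shows that $\ell(\cP)\ge\log2$.

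\begin{theorem}\label{thm:rate}
Let $\theta=\beta$ and $\eps\in(0,1/2]$. There are $C,\eta>0$, depending only on $\eps$ and $\Delta$, such that for every $N$ and every nonempty set $\cP$ of feasible first stages,
$$
R\big((1-\eps)\cP\big)\ge\frac1{C\,\ell(\cP)} .
$$
If $\max_i|\Pi_i|\le\eta$ on $\cP$, then also
$$
R(\cP)\le\frac{C}{\ell(\cP^\eps)} .
$$
\end{theorem}

Thus $\ell$ plays the role of the concentration parameter. Informally, a first stage statistic that is standard normal under the null and takes the value $\widetilde F$ corresponds to $\ell\approx\widetilde F^2/2$.

\section{Jackknife Instruments}\label{sec:jack}

Call $G_1,\dots,G_N$ \emph{jackknife weights} if each $G_i$ is a function of $\{X_j:j\ne i\}$. Call $\zeta=(\zeta_1,\dots,\zeta_N)$ a \emph{noise sequence} if the pairs $(X_i,\zeta_i)$ are independent across $i$, $\E\zeta_i=0$ and $\E\zeta_i^2\le1$. The structural errors are an example. Good weights for $\beta_1$ make $\sum_iG_iX_i$ close to $\iota_1$ and make $\sum_iG_i\zeta_i$ small.

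\begin{theorem}\label{thm:jack}
Let Assumption \ref{ass:errors} hold, let $\eps\in(0,1/2]$, and let $\widetilde\beta_1$ be any estimator.
\begin{itemize}
\item[(i)] Let $m(\Pi)$ be the supremum of $\E(\widetilde\beta_1-\beta_1)^2$ over coefficients and error distributions when the first stage is $(1-\eps)\Pi$. There are jackknife weights such that, for every feasible $\Pi$ and every noise sequence,
\begin{equation}\label{eq:jack}
\E\Big|\sum_iG_iX_i-\iota_1\Big|^2\le C\,m(\Pi),\qquad \E\Big(\sum_iG_i\zeta_i\Big)^2\le C\,m(\Pi).
\end{equation}
The constant $C$ depends only on $\eps$ and $\Delta$.
\item[(ii)] If $\widetilde\beta_1$ is uniformly consistent on $(1-\eps)\cP$, there are jackknife weights for which the first expectation in (\ref{eq:jack}) tends to zero uniformly on $\cP$, and the second tends to zero uniformly over \emph{all} feasible $\Pi$.
\end{itemize}
\end{theorem}

By part (i), $\sum_iG_iY_i$ has mean squared error at most $4Cm(\Pi)$. Part (ii) gives an Anderson-Rubin statistic, $\sum_iG_i(Y_i-X_i'b)$, which is small at $b=\beta$ whatever the first stage is. The resulting confidence set therefore remains valid if the researcher is wrong about $\cP$.

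\subsection{Multi-affine statistics}

A function $u(w_1,\dots,w_N)$ is \emph{multi-affine} if it is affine in each vector $w_i$ separately. A quadratic form with its diagonal removed is the familiar case. The gradient $\nabla_iu$ with respect to $w_i$ does not depend on $w_i$, so it can serve as a jackknife weight. Any function $U$ of $N$ vertices has the multi-affine extension $u(\mu)=\E_{Q_\mu}U$. The next two lemmas hold for any simplex with the origin in its interior, normalized or not. We write $\sigma_u^2(\mu)$ for the variance of $u$ under $Q_\mu$.

\begin{lemma}\label{lem:transfer}
Let $u$ be multi-affine, $\rho\in(0,1)$ and $\kappa>0$. Let the pairs of vectors $(W_i,\zeta_i)$ be independent, with $\E W_i=\mu_i\in\Delta$, $\E\zeta_i=0$, $Var(W_i)\preceq\rho V(\mu_i)$ and $Var(\zeta_i)\preceq\kappa V(\mu_i)$. Then $\E u(W)=u(\mu)$, $Var\,u(W)\le\sigma_u^2(\mu)$, and
$$
\E\Big(\sum_i\zeta_i'\nabla_iu(W)\Big)^2\le\kappa\,\sigma_u^2(\mu)\,\sup_{k\ge1}k^2\rho^{k-1}.
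$$
\end{lemma}

To use Lemma \ref{lem:transfer} we need statistics with small variance. A good test has small variance under the null and the alternative, but not in between. We repair this by smoothing the test and taking a logarithm. Let $\phi$ be a test with power function $f(\mu)=\E_{Q_\mu}\phi$. For $\rho\in(0,1)$ and $\ell\ge1$, let $u$ be the multi-affine extension of
\begin{equation}\label{eq:U}
U(x)=\frac1\ell\log\big(1+e^{\ell}f(\rho x)\big).
\end{equation}

\begin{lemma}\label{lem:smooth}
For every $\mu\in\Delta^N$,
$$
f(\rho\mu)\le u(\mu)\le\frac1\ell\log\big(1+e^\ell f(\rho\mu)\big),\qquad \sigma_u^2(\mu)\le\frac C\ell,
$$
where $C$ depends only on $\rho$ and $\Delta$.
\end{lemma}

\section{Rank Tests as Pre-tests}\label{sec:pre}

We now build an estimator from a rank test $\phi$ of size $e^{-\ell}$, $\ell\ge1$. Fix $\eps\in(0,1/2]$, put $\rho=1-\eps/6$, and define $u$ by (\ref{eq:U}). The idea is to apply $u$ to the transformed regressors $XB$. Its value is substantial when $B$ is near the identity and close to zero when $B$ is singular. So $u(XB)$ must fall along any path that removes a combination $Xc$. The rate at which it falls is the sample first stage of $Xc$ with respect to the jackknife instruments
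$$
g_i(B)=\nabla_iu(XB)\in\R^p .
$$

We do not know which $c$ is the weak direction, nor where along the path the fall occurs. A fixed grid of directions does not suffice, because the eigenvalues of $\Pi'\Pi$ may diverge at very different rates. We therefore use a continuum of instruments and combine them in absolute value. Let $\nu$ be the image of Lebesgue measure on the bounded set
$$
\big\{(T,a,t)\in\cT\times\R^p\times[0,2]:\ |a|\le2,\ \|T-t\iota_1a'\|\le\rho\big\}
$$
under the map $(T,a,t)\mapsto T-t\iota_1a'$. Let $\widehat\beta$ minimize the convex criterion
\begin{equation}\label{eq:AR}
AR(b)=\int\Big|\sum_{i=1}^Ng_i(B)\,(Y_i-X_i'b)\Big|\,d\nu(B)
\end{equation}
over $|b|\le1$. Write $\cC_M=\{c\in\R^p:c_1=1,\ |c|\le M\}$.

\begin{theorem}\label{thm:test}
There is $\eta>0$, depending only on $\eps$ and $\Delta$, such that the following holds under Assumption \ref{ass:errors} whenever $\max_i|\Pi_i|\le\eta$.
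\begin{itemize}
\item[(i)] Let $M\ge1$. Suppose that $f(\Pi B)\ge1/2$ for all $B\in\cT$ with $\|B-I\|\le\eps$. Suppose that $f(\Pi B)\le e^{-\ell}$ whenever $\|B\|\le1$ and $Bc=0$ for some $c\in\cC_{M+1}$. Then
$$
\E(\widehat\beta_1-\beta_1)^2\le\frac4{M^2}+\frac{C_M}\ell .
$$
\item[(ii)] Suppose that $f(\Pi B)\ge1/2$ for all $B$ with $\|B-I\|\le\eps$, and $f(\Pi B)\le e^{-\ell}$ for all singular $B$ with $\|B\|\le1$. Replace $\nu$ by the sum of the $p$ measures obtained by giving each coordinate in turn the role of the first. Then $\E|\widehat\beta-\beta|^2\le C/\ell$.
\end{itemize}
The constant $C$ depends only on $\eps$ and $\Delta$, and $C_M$ depends also on $M$.
\end{theorem}

The test needs to control size only for categorical regressors, and only at singular transformations of the true first stage. Theorem \ref{thm:main} then upgrades it to a test with correct size on the entire null.

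\subsection{Failure with a large first stage}\label{sec:bell}

The construction needs $\Pi B$ to remain feasible as $B$ becomes singular. A projection of a simplex can extend outside the simplex, so this may fail when $\Pi_i$ is large. We show that the obstacle is real.

Take two binary treatments $s,z\in\{\pm1\}$ and their interaction. Then $p=3$, the vertices are $x=(s,z,sz)'$, and $q_\mu(x)=(1+\mu'x)/4$. Call a pair of vertices $(x,\tilde x)$ a \emph{type} if
\begin{equation}\label{eq:type}
z\tilde z=\tfrac12(1+s+\tilde s-s\tilde s),
\end{equation}
that is, if $z$ and $\tilde z$ differ exactly when $s=\tilde s=-1$. There are eight types. Let the $N=2n$ observations come in known pairs. Fix $\lambda\in(1/\sqrt2,1)$. Let $\cP$ consist of the first stages for which each $(\Pi_{2j-1},\Pi_{2j})$ is $\lambda$ times a type, and each type has frequency within $n^{-1/4}$ of $1/8$. On this set $\Pi'\Pi/N\to\lambda^2I$.

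\begin{theorem}\label{thm:bell}
Let Assumption \ref{ass:errors} hold, with $\cP$ as just described.
\begin{itemize}
\item[(i)] Some test of $\mathrm{rank}(\Pi)<3$ has size tending to zero and power tending to one near $\cP$. For some $\eps>0$ and $C$, $\ell(\cP^\eps)\ge N/C$ for all large $N$.
\item[(ii)] No estimator of $\beta_1$ is uniformly consistent on $\cP$, even if $\beta_2=\beta_3=0$ is known and the regressors are categorical.
\end{itemize}
\end{theorem}

Suppose the types are drawn uniformly and independently. Then the other observations carry no information on the mean of $X_{i1}$, so every jackknife instrument for the first regressor is irrelevant. But if $\Pi_{i1}$ were zero for all $i$, independence would force the average of
$$
X_{2j-1,2}X_{2j,2}+X_{2j-1,2}X_{2j,3}+X_{2j-1,3}X_{2j,2}-X_{2j-1,3}X_{2j,3}
$$
to have mean at most one. This is Bell's inequality. In our design the mean is $2\lambda^2>1$. The data prove that the first regressor has a first stage without supplying an instrument for it.

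Appending observations with $\Pi_i=0$ preserves both the consistent test and the impossibility of estimation. Hence Assumption \ref{ass:small} cannot be weakened to $\Pi'\Pi/N\to0$.

\section{Interacted Instruments: An Exact Threshold}\label{sec:example}

Let the instruments be indicators of the $K=J^2$ cells in a table of $J$ states by $J$ cohorts, where $J\to\infty$. Each cell has $n\ge1$ observations. Suppose that the first stage is multiplicative, with a state factor common to all regressors:
$$
\Pi_i=\frac{\lambda}{\sqrt{nJ}}\,a_jb_k\qquad\mbox{for $i$ in cell $(j,k)$}.
$$
Here $a_j\in\{\pm1\}$ and $b_k\in\{\pm1\}^p$ are unknown, and $\|J^{-1}\sum_kb_kb_k'-I\|\le J^{-1/4}$. Denote this set by $\cP(\lambda)$, for fixed $\lambda>0$. It satisfies Assumption \ref{ass:small}, and $\Pi'\Pi/\sqrt K\to\lambda^2I$. So the measure of strength in Mikusheva and Sun (2022) stays bounded.

\begin{corollary}\label{cor:example}
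Let Assumption \ref{ass:errors} hold. If $\lambda^2>1/\sqrt p$, then (a)--(d) of Theorem \ref{thm:main} hold for $\cP(\lambda)$ and $\theta=\beta$. If $\lambda^2<1/\sqrt p$, no coefficient has a uniformly consistent estimator on $\cP(\lambda)$.
\end{corollary}

For $1/\sqrt p<\lambda^2<1$, a model with one such regressor is weakly identified, while the model with $p$ of them is not. The value $1/\sqrt p$ is the known threshold for detecting a rank-one signal in a $J\times pJ$ matrix (Baik et al., 2005; Onatski et al., 2013). Our rank test is a matrix-valued version of the cycle statistics of Mossel et al.\ (2015) and Kong and Valiant (2017).

\section{Conclusion}\label{sec:concl}

When the instruments have a small effect on each observation, weak identification is the inability to reject underidentification, up to a small perturbation of the first stage. This holds for any set of first stages and any fixed number of regressors, and jackknife estimators are consistent whenever any estimator is. With large individual effects the jackknife remains adequate, but a rank test can be misleading. We have not treated controls, dependent errors, or a growing number of regressors. We also do not know whether Assumption \ref{ass:small} can be dropped when $p=2$.

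\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anderson, T.W. (1951). ``Estimating Linear Restrictions on Regression Coefficients for Multivariate Normal Distributions.'' \emph{Annals of Mathematical Statistics} 22, 327--351.

Angrist, J.D., Imbens, G.W., and Krueger, A.B. (1999). ``Jackknife Instrumental Variables Estimation.'' \emph{Journal of Applied Econometrics} 14, 57--67.

Angrist, J.D., and Krueger, A.B. (1991). ``Does Compulsory School Attendance Affect Schooling and Earnings?'' \emph{Quarterly Journal of Economics} 106, 979--1014.

Angrist, J.D., and Krueger, A.B. (1995). ``Split-Sample Instrumental Variables Estimates of the Return to Schooling.'' \emph{Journal of Business \& Economic Statistics} 13, 225--235.

Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). ``Phase Transition of the Largest Eigenvalue for Nonnull Complex Sample Covariance Matrices.'' \emph{Annals of Probability} 33, 1643--1697.

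Bell, J.S. (1964). ``On the Einstein Podolsky Rosen Paradox.'' \emph{Physics} 1, 195--200.

Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). ``Sparse Models and Methods for Optimal Instruments with an Application to Eminent Domain.'' \emph{Econometrica} 80, 2369--2429.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chao, J.C., and Swanson, N.R. (2005). ``Consistent Estimation with a Large Number of Weak Instruments.'' \emph{Econometrica} 73, 1673--1692.

Chao, J.C., Swanson, N.R., Hausman, J.A., Newey, W.K., and Woutersen, T. (2012). ``Asymptotic Distribution of JIVE in a Heteroskedastic IV Regression with Many Instruments.'' \emph{Econometric Theory} 28, 42--86.

Clauser, J.F., Horne, M.A., Shimony, A., and Holt, R.A. (1969). ``Proposed Experiment to Test Local Hidden-Variable Theories.'' \emph{Physical Review Letters} 23, 880--884.

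Cragg, J.G., and Donald, S.G. (1993). ``Testing Identifiability and Specification in Instrumental Variable Models.'' \emph{Econometric Theory} 9, 222--240.

Crudu, F., Mellace, G., and S\'andor, Z. (2026). ``Jackknife Instrumental Variable Inference.'' arXiv:2604.15437.

Donoho, D.L., and Liu, R.C. (1991). ``Geometrizing Rates of Convergence, II.'' \emph{Annals of Statistics} 19, 633--667.

Dufour, J.-M. (1997). ``Some Impossibility Theorems in Econometrics with Applications to Structural and Dynamic Models.'' \emph{Econometrica} 65, 1365--1387.

Hansen, C., and Kozbur, D. (2014). ``Instrumental Variables Estimation with Many Weak Instruments Using Regularized JIVE.'' \emph{Journal of Econometrics} 182, 290--308.

Hoeffding, W. (1948). ``A Class of Statistics with Asymptotically Normal Distribution.'' \emph{Annals of Mathematical Statistics} 19, 293--325.

Impagliazzo, R., Moore, C., and Russell, A. (2014). ``An Entropic Proof of Chang's Inequality.'' \emph{SIAM Journal on Discrete Mathematics} 28, 173--176.

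Kleibergen, F., and Paap, R. (2006). ``Generalized Reduced Rank Tests Using the Singular Value Decomposition.'' \emph{Journal of Econometrics} 133, 97--126.

Kong, W., and Valiant, G. (2017). ``Spectrum Estimation from Samples.'' \emph{Annals of Statistics} 45, 2218--2247.

Mikusheva, A., and Sun, L. (2022). ``Inference with Many Weak Instruments.'' \emph{Review of Economic Studies} 89, 2663--2686.

Mikusheva, A., and Sun, L. (2024). ``Weak Identification with Many Instruments.'' \emph{Econometrics Journal} 27, C1--C28.

Mossel, E., Neeman, J., and Sly, A. (2015). ``Reconstruction and Estimation in the Planted Partition Model.'' \emph{Probability Theory and Related Fields} 162, 431--461.

Navjeevan, M. (2023). ``An Identification and Dimensionality Robust Test for Instrumental Variables Models.'' arXiv:2311.14892.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

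Onatski, A., Moreira, M.J., and Hallin, M. (2013). ``Asymptotic Power of Sphericity Tests for High-Dimensional Data.'' \emph{Annals of Statistics} 41, 1204--1231.

Pearl, J. (1995). ``On the Testability of Causal Models with Latent and Instrumental Variables.'' \emph{Uncertainty in Artificial Intelligence} 11, 435--443.

Phillips, G.D.A., and Hale, C. (1977). ``The Bias of Instrumental Variable Estimators of Simultaneous Equation Systems.'' \emph{International Economic Review} 18, 219--228.

Popescu, S., and Rohrlich, D. (1994). ``Quantum Nonlocality as an Axiom.'' \emph{Foundations of Physics} 24, 379--385.

Sanderson, E., and Windmeijer, F. (2016). ``A Weak Instrument F-Test in Linear IV Models with Multiple Endogenous Variables.'' \emph{Journal of Econometrics} 190, 212--221.

Stock, J.H., and Yogo, M. (2005). ``Testing for Weak Instruments in Linear IV Regression.'' In \emph{Identification and Inference for Econometric Models}, 80--108. Cambridge University Press.

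}

\section{Appendix with Proofs}

Constants $C$ may change from line to line and never depend on $N$, $\Pi$ or the error distribution. Theorems \ref{thm:main} and \ref{thm:rate} are deduced from Theorems \ref{thm:jack} and \ref{thm:test}, whose proofs do not use them. The inequalities of Hoeffding, Pinsker and Efron-Stein are in Boucheron et al.\ (2013). We use two facts about a simplex:
\begin{align}
&Var(W)\preceq V(\E W)\quad\mbox{if $W$ takes values in $\Delta$},\label{eq:F1}\\
&V(\rho\mu)\succeq\rho V(\mu)+(1-\rho)V(0)\quad\mbox{for $\mu\in\Delta$, $\rho\in[0,1]$}.\label{eq:F2}
\end{align}
Both follow from the law of total variance. For (\ref{eq:F1}), a vertex drawn from $q_W$ has conditional mean $W$ and unconditional distribution $q_{\E W}$. For (\ref{eq:F2}), $q_{\rho\mu}=\rho q_\mu+(1-\rho)q_0$.

\paragraph{Proof of Theorem \ref{thm:main}.}
We may take $\eps\le1/2$. The product of two matrices within $\eps/3$ of $I$ is within $\eps$ of $I$. The space $\cT$ contains the multiples of $I$ and is closed under products.

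Clearly (b) implies (a). So does (c), by choosing any point of the confidence set.

Assume (a) holds on $\cP^\eps$, which contains $(1-\eps/3)\cP^{\eps/3}$. Apply Theorem \ref{thm:jack}(ii) to each coordinate of $\theta$ and stack the weights. Then $\widehat L=\sum_iG_iX_i'\to L$ in mean square, uniformly on $\cP^{\eps/3}$. Also, for some positive $\delta_N\to0$, $\E|\sum_iG_i\zeta_i|^2\le\delta_N$ for all feasible $\Pi$ and all noise sequences. Since $\sum_iG_iY_i=\widehat L\beta+\sum_iG_ie_i$, (b) holds. The set
$$
\Big\{Lb:\ |b|\le1,\ \Big|\sum_iG_i(Y_i-X_i'b)\Big|\le\delta_N^{1/4}\Big\}
$$
has coverage at least $1-\delta_N^{1/2}$ and diameter at most $2\delta_N^{1/4}+2\|\widehat L-L\|$, so (c) holds. For (d), reject $H_M$ when $\|\widehat L-L\|\le1/(2M)$. The power tends to one. If $c$ is as in $H_M$, rejection implies $|\widehat Lc|\ge1/2$. But $\widehat Lc=\sum_iG_i(X_i'c)$, and $X_i'c$ is a bounded multiple of a noise sequence. So the size is $O(\delta_N)$.

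Finally assume (d) on $\cP^\eps$, and Assumption \ref{ass:small}. Fix $M$. The test of $H_{M+1}$ has size at most $e^{-\ell_N}$ for some $\ell_N\to\infty$. Restrict it to categorical regressors. For large $N$, Theorem \ref{thm:test}(i) applies, with $\eps/3$ in place of $\eps$, to every $\Pi\in\cP^{\eps/3}$. So the minimax mean squared error for $\beta_1$ on $\cP^{\eps/3}$ has limit superior at most $4/M^2$. As $M$ is arbitrary, (a) follows. For $\theta=\beta$ use Theorem \ref{thm:test}(ii). $\Box$

\paragraph{Proof of Theorem \ref{thm:rate}.}
The upper bound is trivial if $\ell(\cP^\eps)<1$, and otherwise it is Theorem \ref{thm:test}(ii).

For the lower bound take any $m>R((1-\eps)\cP)$ and an estimator with risk at most $m$ on $(1-\eps)\cP$. Let $s=\sqrt{1-\eps}$. Apply Theorem \ref{thm:jack}(i), with $1-s$ in place of $\eps$, to each coordinate. This gives weights $G_i\in\R^p$.

Given $X\sim Q_\Pi$, draw independent Bernoulli$(s)$ variables $d_i$ and put $\widetilde X_i=d_iX_i$. By (\ref{eq:F1}), $\widetilde X$ satisfies Assumption \ref{ass:errors} with first stage $s\Pi$. Evaluate the weights at $\widetilde X$ and define
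$$
H=\frac s{1-s}\sum_i(1-d_i)G_iX_i'=\sum_iG_i\widetilde X_i'+\sum_iG_i\zeta_i',\qquad \zeta_i=\Big(\frac{s(1-d_i)}{1-s}-d_i\Big)X_i .
$$
The $\zeta_i$ are bounded and have mean zero. So (\ref{eq:jack}) gives $\E\|H-I\|^2\le C_1m$ for $\Pi\in\cP$. Using independent random signs as the noise sequence also gives $\E\sum_i|G_i|^2\le C_1m$.

Reject reduced rank when $\|H-I\|\le1/2$ and $\sum_i|G_i|^2\le4C_1m$. If $m\le1/(16C_1)$, the power on $\cP$ is at least $1/2$ by Markov's inequality. Now let $\Pi c=0$ with $|c|=1$. Rejection implies $c'Hc\ge1/2$. Given $(d,\widetilde X)$, $c'Hc$ is a sum of independent mean-zero terms bounded by $C|G_i|$. By Hoeffding's inequality the size is at most $\exp(-1/(Cm))$. Hence either $m>1/(16C_1)$ or $\ell(\cP)\ge1/(Cm)$. As $\ell(\cP)\ge\log2$, in both cases $m\ge1/(C\ell(\cP))$. $\Box$

\paragraph{Proof of Theorem \ref{thm:jack}.}
We feed the estimator artificial data with a known coefficient $b$, and differentiate in $b$. Let $\rho^3=1-\eps$ in part (i) and $\rho^4=1-\eps$ in part (ii). Put $\omega=(1-\rho)/\rho\le1/2$. Let $\Delta^+\subset\R^{1+p}$ be the simplex with vertices $(1,0)$ and $(-\omega,x)$, where $x$ runs over the vertices of $\Delta$. Denote its distributions and covariances by $Q^+$ and $V^+$. For $x\in\Delta$,
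$$
(0,\rho x)=(1-\rho)(1,0)+\rho(-\omega,x)\in\Delta^+,
$$
and the origin is interior to $\Delta^+$. Define the linear map $A_bx=\rho^3(x'b,x)$, and let $A_bX$ and $A_b\Pi$ denote its application to each observation. Then $A_0\Delta\subset\rho^2\Delta^+$. Choose $r>0$ so small that every $b\in[-r,r]^p$ satisfies $|b|\le1$, $\max_{x\in\Delta}|x'b|\le1/4$ and $A_b\Delta\subset\rho\Delta^+$. By Assumption \ref{ass:errors}, (\ref{eq:F1}) and (\ref{eq:F2}),
$$
Var(A_bX_i)\preceq A_bV(\Pi_i)A_b'\preceq\rho^2V^+(A_b\Pi_i/\rho)\preceq\rho V^+(A_b\Pi_i),
$$
and $V^+(A_b\Pi_i)\succeq(1-\rho)V^+(0)\succ0$. So Lemma \ref{lem:transfer} applies to $W=A_bX$ and the vectors $(\zeta_i,0)$, with a constant $\kappa$.

Let $w$ be a smooth density supported in the interior of $[-r,r]^p$. For a multi-affine function $u$ of $N$ arguments $(y_i,x_i)$, define the jackknife weights
$$
G_i=\rho^3\int\frac{\partial u}{\partial y_i}(A_bX)\,w(b)\,db .
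$$
The chain rule and integration by parts give
$$
\sum_iG_iX_i-\iota_1=\int\nabla_b\big[u(A_bX)-b_1\big]w(b)\,db=-\int\big[u(A_bX)-b_1\big]\nabla w(b)\,db .
$$
By Minkowski's inequality and Lemma \ref{lem:transfer},
\begin{align}
\E\Big|\sum_iG_iX_i-\iota_1\Big|^2&\le C\sup_b\big\{(u(A_b\Pi)-b_1)^2+\sigma_u^2(A_b\Pi)\big\},\label{eq:G1}\\
\E\Big(\sum_iG_i\zeta_i\Big)^2&\le C\sup_b\sigma_u^2(A_b\Pi).\label{eq:G2}
\end{align}

It remains to choose $u$. Under $Q^+_{A_b\Pi}$ the data follow (\ref{eq:model}) with coefficient $b$ and first stage $\rho^3\Pi$. Assumption \ref{ass:errors} holds, because the regressors lie in $\Delta$ and the structural error lies in an interval of length at most 2. The same is true under $Q^+_{\rho A_b\Pi}$, with first stage $\rho^4\Pi$.

For (i), truncate $\widetilde\beta_1$ to $[-1,1]$, average out any randomization, and let $u$ be the multi-affine extension of its values at the vertices of $\Delta^+$. The expression in braces in (\ref{eq:G1}) is then a mean squared error, and is at most $m(\Pi)$.

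For (ii), choose $t_N\to0$ and $\ell_N\to\infty$ such that $\mathbb P\{|\widetilde\beta_1-\beta_1|>t_N\}\le e^{-\ell_N}$ on $(1-\eps)\cP$. Let $u_\tau$ be built by (\ref{eq:U}), on $\Delta^+$, from the test $1\{\widetilde\beta_1>\tau\}$. By Lemma \ref{lem:smooth}, $0\le u_\tau(A_b\Pi)\le2$. If $\Pi\in\cP$ and $|b_1-\tau|>t_N$, the same lemma gives $|u_\tau(A_b\Pi)-1\{b_1>\tau\}|\le1/\ell_N$. Put $u=\int_{-r}^ru_\tau\,d\tau-r$. Then $u(A_b\Pi)-b_1\to0$ uniformly in $b$ and $\Pi\in\cP$. By Lemma \ref{lem:smooth} and Minkowski's inequality, $\sigma_u^2\le C/\ell_N$ everywhere. Now use (\ref{eq:G1}) and (\ref{eq:G2}). $\Box$

\paragraph{Proof of Lemma \ref{lem:transfer}.}
Expand $u(\mu+z)=\sum_{S\subset\{1,\dots,N\}}u_S(z)$, where $u_S(z)=c_S'\bigotimes_{i\in S}z_i$. If the $z_i$ are independent with mean zero, the terms with $S\neq\emptyset$ have mean zero and are uncorrelated, and
$$
\E u_S^2=c_S'\Big(\bigotimes_{i\in S}Var(z_i)\Big)c_S .
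$$
This is increasing in each $Var(z_i)$. Let $\sigma_S^2$ be its value at $Var(z_i)=V(\mu_i)$, so that $\sigma_u^2(\mu)=\sum_{S\ne\emptyset}\sigma_S^2$. Taking $z=W-\mu$ proves the first two claims.

Next, $\sum_i\zeta_i'\nabla_iu(W)=\sum_S\sum_{i\in S}u_{S,i}$, where $u_{S,i}$ is $u_S$ with $z_i$ replaced by $\zeta_i$. Terms with different $S$ are uncorrelated, since some observation enters only one of them and does so through a mean-zero factor. Also $\E u_{S,i}^2\le\kappa\rho^{|S|-1}\sigma_S^2$. So the second moment is at most $\kappa\sum_S|S|^2\rho^{|S|-1}\sigma_S^2$. $\Box$

\paragraph{Proof of Lemma \ref{lem:smooth}.}
Since $f$ is multi-affine, $f(\rho x)$ has mean $f(\rho\mu)$ when $x\sim Q_\mu$. The function $t\mapsto\log(1+e^\ell t)$ is concave, and hence at least $\ell t$ on $[0,1]$. This and Jensen's inequality give the bounds on $u$.

For the variance, fix a vector of vertices $x$ and put $h=1+e^\ell\phi\in[1,e^{2\ell}]$. Then $\ell U(x)=\log\E_{Q_{\rho x}}h$. Let $P$ have density proportional to $h$ with respect to $Q_{\rho x}$, and let $P_i$ be its marginals. The density is at most $e^{2\ell}$. Kullback-Leibler divergence from a product measure is at least the sum of the divergences of the marginals. With Pinsker's inequality this gives
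$$
\sum_i\|P_i-q_{\rho x_i}\|_1^2\le2\sum_iKL(P_i\|q_{\rho x_i})\le2KL(P\|Q_{\rho x})\le4\ell .
$$
Let $x^{(i)}$ be $x$ with $x_i$ replaced by another vertex $\tilde x_i$. The ratio $\chi=q_{\rho\tilde x_i}/q_{\rho x_i}$ lies in $[\delta,1/\delta]$, where $\delta=(1-\rho)\min q_0$. We have $\ell\,(U(x^{(i)})-U(x))=\log\E_{P_i}\chi$, and $\chi$ has mean one under $q_{\rho x_i}$. Therefore
$$
\ell\,|U(x^{(i)})-U(x)|\le\delta^{-1}|\E_{P_i}\chi-1|\le\delta^{-2}\|P_i-q_{\rho x_i}\|_1 .
$$
So $\sum_i(U(x^{(i)})-U(x))^2\le4/(\delta^4\ell)$ for all $x$ and $\tilde x$. By the Efron-Stein inequality, $\sigma_u^2(\mu)$ is at most half the mean of this sum for independent $x,\tilde x\sim Q_\mu$. $\Box$

\bigskip
The proof of Theorem \ref{thm:test} rests on a deterministic inequality. Its right side does not depend on $c$, which is what handles all directions at once. Below, $\nabla F$ is the matrix with entries $\partial F/\partial B_{kl}$.

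\begin{lemma}\label{lem:geom}
Fix $M\ge1$. There are $c_0>0$ and a finite measure $\sigma$ on $\{\|B\|\le\rho\}$, depending only on $M$, $\eps$ and $p$, with the following property. Let $F$ and $F_0$ be polynomials in $B$. Suppose that on $\{\|B\|\le\rho\}$ we have $F_0(B)\ge1/2$ if $B\in\cT$ and $\|\rho B-I\|\le\eps$, and $F_0(B)\le1/4$ if $B$ annihilates an element of $\cC_{M+1}$. Then
$$
\int|\nabla F(B)'c|\,d\nu(B)\ge c_0-\int|F-F_0|\,d\sigma\qquad\mbox{for all }c\in\cC_M .
$$
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:geom}.}
For $c\in\cC_M$ let
$$
D_c=\big\{(T,a)\in\cT\times\R^p:\ \|T-\rho^2I\|\le r,\ \big|a-\rho^2c/|c|^2\big|\le r\big\}.
$$
Its volume $v_0$ does not depend on $c$. For $(T,a)\in D_c$ put
$$
B_t=T-tca',\qquad \tau=1/(a'T^{-1}c),\qquad \Psi_c(T,a)=B_\tau .
$$
Then $B_\tau T^{-1}c=0$. When $r=0$ we have $\tau=1$ and $B_t=\rho^2(I-tcc'/|c|^2)$. By continuity and compactness we can fix $r\in(0,\eps/2]$ such that, for all $c\in\cC_M$ and $(T,a)\in D_c$, the matrix $T$ is invertible, $\tau\in(0,2]$, $\|B_t\|\le\rho$ for $t\in[0,\tau]$, and $T^{-1}c$ is a multiple of an element of $\cC_{M+1}$. Also $|a|\le2$ and $\|\rho T-I\|\le1-\rho^3+r\le\eps$. Writing $Z=|F-F_0|$, we get
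\begin{equation}\label{eq:path}
\tfrac14-Z(T)-Z(B_\tau)\le F(T)-F(B_\tau)=\int_0^\tau c'\nabla F(B_t)\,a\,dt\le2\int_0^\tau|\nabla F(B_t)'c|\,dt .
\end{equation}
We integrate (\ref{eq:path}) over $D_c$.

On the right, write $B_t=\widetilde T-t\iota_1a'$ with $\widetilde T=T-t(c-\iota_1)a'$. Since $c_1=1$, the matrix $(c-\iota_1)a'$ has zero first row and lies in $\cT$. For fixed $(a,t)$, the map $T\mapsto\widetilde T$ is thus a translation of $\cT$. By the definition of $\nu$, the integral of the right side is at most $2\int|\nabla F'c|\,d\nu$.

On the left, the integral of $Z(T)$ is an integral against a measure that does not depend on $c$. It remains to treat $Z(B_\tau)$. As a singular rank-one perturbation of $T$, $B_\tau$ lies in the manifold of matrices of rank $p-1$. We claim that $\Psi_c$ is a submersion onto this manifold. Take $(T^0,a^0)\in D_c$ with corresponding $\tau^0$ and $B^0=\Psi_c(T^0,a^0)$. For singular $B$ near $B^0$ define
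$$
a=\big(a^0_1,\,-B_{12}/\tau^0,\dots,-B_{1p}/\tau^0\big)',\qquad T=B+\tau^0ca' .
$$
Then $T\in\cT$, and $(T,a)=(T^0,a^0)$ at $B=B^0$. Since $0=\det B=\det T\,(1-\tau^0a'T^{-1}c)$, we have $\Psi_c(T,a)=B$. This is a smooth local right inverse, which proves the claim.

Hence the map $(c,T,a)\mapsto(c,\Psi_c(T,a))$ is locally a coordinate projection, in smooth charts that leave $c$ unchanged. Finitely many such charts cover the compact set $\{c\in\cC_M,(T,a)\in D_c\}$. By Fubini's theorem, the image under $\Psi_c$ of Lebesgue measure on $D_c$ is at most a constant multiple of surface measure on the compact set $\bigcup_c\Psi_c(D_c)$, with one constant for all $c$. (For $p=1$ this set is a point.) Let $\sigma$ be half the sum of this dominating measure and the measure for $Z(T)$, and let $c_0=v_0/8$. $\Box$

\paragraph{Proof of Theorem \ref{thm:test}.}
Since $|\widehat\beta-\beta|\le2$, we may assume $\ell\ge3$. Choose $\eta$ so that every $\mu$ with $|\mu|\le2\eta$ lies in $\Delta$ and satisfies $\rho^{1/2}I\preceq V(\mu)\preceq\rho^{-1/2}I$. For $\|B\|\le\rho$,
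$$
Var(B'X_i)\preceq B'V(\Pi_i)B\preceq\rho^{3/2}I\preceq\rho V(B'\Pi_i).
$$
Put $F(B)=u(XB)$ and $F_0(B)=u(\Pi B)$. Apply Lemma \ref{lem:transfer} with $W=XB$ and $\zeta_i=e_i\iota_k$, $k\le p$, and then Lemma \ref{lem:smooth}. Uniformly over $\|B\|\le\rho$,
\begin{equation}\label{eq:noise}
\E\big(F(B)-F_0(B)\big)^2\le\frac C\ell,\qquad \E\Big|\sum_ig_i(B)e_i\Big|^2\le\frac C\ell .
\end{equation}
By Minkowski's inequality $\E AR(\beta)^2\le C/\ell$.

Consider (i). By Lemma \ref{lem:smooth}, $F_0(B)\ge f(\rho\Pi B)$, and $F_0(B)\le(\log2)/\ell\le1/4$ when $f(\rho\Pi B)\le e^{-\ell}$. So $F_0$ satisfies the conditions of Lemma \ref{lem:geom}. Since $\nabla F(B)'c=\sum_ig_i(B)X_i'c$, that lemma bounds the seminorm
$$
\mathcal N(c)=\int\Big|\sum_ig_i(B)X_i'c\Big|\,d\nu(B).
$$
By (\ref{eq:noise}) and Chebyshev's inequality, the event that $\mathcal N(c)\ge c_0/2$ for all $c\in\cC_M$ has probability at least $1-C_M/\ell$. The triangle inequality and the definition of $\widehat\beta$ give
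$$
\mathcal N(\widehat\beta-\beta)\le AR(\widehat\beta)+AR(\beta)\le2AR(\beta).
$$
If $\widehat\beta-\beta$ is a multiple of an element of $\cC_M$, then on this event $|\widehat\beta_1-\beta_1|\le4AR(\beta)/c_0$. If it is not, then $|\widehat\beta_1-\beta_1|\le|\widehat\beta-\beta|/M\le2/M$. Off the event the error is at most 2. This proves (i).

For (ii), repeat the argument for each coordinate with $M=\sqrt p$. Any nonzero vector divided by its coordinate of largest absolute value has norm at most $\sqrt p$. So with probability at least $1-C/\ell$, the seminorm for the summed measure satisfies $\mathcal N(c)\ge c_0|c|/(2\sqrt p)$ for all $c\in\R^p$. Conclude as before. $\Box$

\paragraph{Proof of Theorem \ref{thm:bell}.}
For a uniformly drawn type, $s$, $\tilde s$ and $z$ are independent random signs, and $\tilde z$ is given by (\ref{eq:type}). Hence $\E x=\E\tilde x=0$ and
\begin{equation}\label{eq:Gamma}
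\Gamma_0=\E[x\tilde x']=\frac12\left(\begin{array}{rrr}0&0&0\\0&1&1\\0&1&-1\end{array}\right).
\end{equation}

(i) Let $\Gamma(\Pi)=n^{-1}\sum_j\Pi_{2j-1}\Pi_{2j}'$ and $S(\Gamma)=\Gamma_{22}+\Gamma_{23}+\Gamma_{32}-\Gamma_{33}$. We claim that there is $\delta>0$ such that $\|\Gamma(\Pi)-\lambda^2\Gamma_0\|\ge3\delta$ for every $n$ and every feasible $\Pi$ of reduced rank. Otherwise there is a sequence with $\Gamma(\Pi)\to\lambda^2\Gamma_0$ and $\Pi c=0$, $|c|=1$. As $\Gamma(\Pi)c=0$, we get $\Gamma_0c\to0$, so $c_2,c_3\to0$ and $\max_i|\Pi_{i1}|\to0$. Feasibility means that $1+s\Pi_{i1}+z\Pi_{i2}+sz\Pi_{i3}\ge0$ for all signs, which gives $|\Pi_{i2}|+|\Pi_{i3}|\le1+|\Pi_{i1}|$. Therefore $S(\Gamma(\Pi))\le(1+o(1))^2$. This contradicts $S(\lambda^2\Gamma_0)=2\lambda^2>1$.

On $\cP$ we have $\Gamma(\Pi)\to\lambda^2\Gamma_0$ uniformly, and $\Gamma(\Pi B)=B'\Gamma(\Pi)B$. So $\|\Gamma(\Pi)-\lambda^2\Gamma_0\|\le\delta$ on $\cP^\eps$ for small $\eps$ and large $n$. Reject when $\|\Gamma(X)-\lambda^2\Gamma_0\|\le2\delta$. An error of either kind requires $\|\Gamma(X)-\Gamma(\Pi)\|\ge\delta$. This has probability at most $C/n$ by Chebyshev's inequality. Under $Q_\Pi$ it has probability at most $Ce^{-n/C}$ by Hoeffding's inequality.

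(ii) For $|b|\le(1-\lambda)/(2\lambda)$ and $\Pi_i$ equal to $\lambda$ times a vertex, define
$$
\mathbb P\{Y_i=y/2,\ X_i=\xi\}=\tfrac18\big(1+\Pi_i'\xi+2b\,\Pi_{i1}\,y\big)
$$
for $y=\pm1$ and vertices $\xi$. These numbers are nonnegative because $1+\Pi_i'\xi\ge1-\lambda$. We have $X_i\sim q_{\Pi_i}$, $\E Y_i=b\Pi_{i1}$ and $|Y_i-bX_{i1}|\le1$. So Assumption \ref{ass:errors} holds with $\beta=(b,0,0)'$.

Draw the types of the $n$ pairs independently and uniformly. This prior gives $\cP$ probability tending to one. In the probability of an outcome for one pair, each term containing $b$ is linear in $s\,(1,\tilde x')$ or in $\tilde s\,(1,x')$. By (\ref{eq:Gamma}) all these terms average to zero. So the distribution of the data under the prior does not depend on $b$. A uniformly consistent estimator would converge to every admissible $b$ under this one distribution, which is impossible. $\Box$

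\paragraph{Proof of Corollary \ref{cor:example}.}
Let $p\lambda^4>1$, and choose $\eps\le1/2$ with $p\lambda^4(1-\eps)^4>1$. Let $X\sim Q_{\Pi B}$ with $\Pi\in\cP(\lambda)$ and $\|B\|\le2$. All limits below are uniform in $\Pi$ and $B$. Let $S_{jk}$ be the sum of $X_i$ over cell $(j,k)$, divided by $\sqrt{nJ}$. These vectors are independent, with mean $\lambda a_jB'b_k/J$ and covariance $(I+o(1))/J$. For fixed $d\ge2$ define the $p\times p$ matrix
$$
\Xi=\sum S_{j_1k_1}S_{j_2k_1}'\prod_{m=2}^d\big(S_{j_mk_m}'S_{j_{m+1}k_m}\big),\qquad j_{d+1}=j_1,
$$
where the sum is over distinct $j_1,\dots,j_d$ and distinct $k_1,\dots,k_d$. Each term is a cycle with $2d$ edges in the bipartite graph of states and cohorts, and each $a_j$ on the cycle appears twice in its mean. Hence
$$
\E\,\Xi=\lambda^{2d}\,(\mathrm{tr}\,B'B)^{d-1}B'B+o(1).
$$

Write each $S_{jk}$ as its mean plus noise. Group the terms of an entry of $\Xi$ by the set of edges that carry noise. Different groups are uncorrelated. A nonempty proper subset of a cycle with $m$ edges has $v\ge m+1$ vertices. There are $O(J^v)$ such sets, and each lies in $O(J^{2d-v})$ cycles. Their total contribution to the variance is
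$$
O\Big(J^v\big(J^{2d-v}J^{-(2d-m)}J^{-m/2}\big)^2\Big)=O(J^{m-v})=o(1).
$$
A full cycle appears $2d$ times in the sum, each time with variance at most $(1+o(1))J^{-2d}p^{d-1}$. So every entry of $\Xi$ has variance at most $2d\,p^{d-1}+o(1)$.

Let $m_d=\lambda^{2d}(1-\eps)^{2d}p^{d-1}$. Reject when the smallest singular value of $\Xi$ exceeds $m_d/2$. For $\E\,\Xi$ this value is $o(1)$ if $B$ is singular, and at least $m_d-o(1)$ if $\|B-I\|\le\eps$. By Chebyshev's inequality, both error probabilities have limit superior at most $8d\,p^{d+1}/m_d^2$. This tends to zero as $d\to\infty$. Letting $d$ grow slowly gives a test with vanishing errors. Theorem \ref{thm:test}(ii), with $\eps/3$, then gives (a) on $\cP(\lambda)^{\eps/3}$, and Theorem \ref{thm:main} gives the rest.

Now let $p\lambda^4<1$, and take $\bar\lambda\in(\lambda,2\lambda]$ with $p\bar\lambda^4<1$. Suppose that some coefficient, say $\beta_1$, has a uniformly consistent estimator on $\cP(\lambda)$. By Theorem \ref{thm:jack}(ii), there is a statistic $\sum_iG_iX_{i1}$ that tends to one uniformly on $\cP(\bar\lambda)$ and to zero under $Q_0$. Draw all entries of $a$ and $b$ as independent random signs, with scale $\bar\lambda$. This prior gives $\cP(\bar\lambda)$ probability tending to one. Since $V(0)=I$, we have $dQ_\Pi/dQ_0=\prod_i(1+\Pi_i'X_i)$. For independent draws $\Pi$ and $\widetilde\Pi$, the second moment of the mixture likelihood ratio under $Q_0$ is
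$$
\E\prod_i(1+\Pi_i'\widetilde\Pi_i)\le\E\exp\Big(\frac{\bar\lambda^2S_1S_2}J\Big)\le\E\exp\Big(\frac{p\bar\lambda^4S_1^2}{2J}\Big)\le(1-p\bar\lambda^4)^{-1/2},
$$
where $S_1$ and $S_2$ are independent sums of $J$ and $pJ$ random signs. By the Cauchy-Schwarz inequality, a statistic that tends to zero under $Q_0$ also does so under the mixture. This is a contradiction. $\Box$

\end{document}
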